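# Nonparametric Identification of Multivariate Mixtures with Many Components and Discrete Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We examine mixtures of $M$ subpopulations within which $k\ge3$ variables are independent, the range of each variable being cut into $J$ cells. Classical rank conditions identify only $O(J)$ subpopulations when $k=3$. Generic identifiability theorems reach order $J^{k-1}$, but they exclude an unspecified null set and therefore say nothing about parameters confined to a grid. We reach order $J^{k-1}$ for discrete parameters as well. Let the cell probabilities be obtained by normalizing independent positive random variables, none of which takes any one value with probability above $p\le p_0<1$. If $2\le M\le cJ^{k-1}$, where $c>0$ is a small constant depending on $k$ and $p_0$, then with probability at least $1-k^2M^2p^{(k-2)(J-1)}$ the mixture is identified for all mixing proportions. For variables with exactly $J$ values, the order of $M$ and the exponential rate are both optimal. In that case, and in the same range of $M$, the non-identified strictly positive parameters have codimension exactly $(k-2)(J-1)$. The proof does not supply a recovery algorithm.

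Key words and phrases: finite mixture; latent class model; nonparametric identification; random tensor; secant variety

## 1 Introduction: finite mixtures with more components than cells

Let the distribution of $X=(X_1,\dots,X_k)$ be

$$F(t_1,\dots,t_k)=\sum_{i=1}^M\pi_i\prod_{j=1}^kF_{ij}(t_j),\qquad \pi_i>0,\quad\sum_{i=1}^M\pi_i=1, \tag{1}$$

with no parametric form imposed on the $F_{ij}$. We call (1) *identified* if, up to relabeling, $F$ has no other such representation with at most $M$ components. We ask how large $M$ can be when each variable distinguishes $J$ cells.

Hall and Zhou (2003) treat $M=2$. Kasahara and Shimotsu (2007, Proposition 2) give a rank and eigenvalue condition that identifies up to $J$ components when $k=3$, and up to $J^{(k-1)/2}$ when $k$ is odd. Allman et al. (2009) go further by means of the theorem of Kruskal (1977). Later criteria include those of Domanov and De Lathauwer (2013), Lovitz and Petrov (2023), and Kothari et al. (2024), and Wang and Yuan (2026) obtain additional gains for sparse parameters. For strictly positive parameters, the ranges established with these criteria are of order at most $J^{\lfloor k/2\rfloor}$, hence linear in $J$ when $k=3$.

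A second literature proves *generic* identifiability nearly up to the parameter count $J^k/(k(J-1)+1)$. See Chiantini and Ottaviani (2012), Casarotti and Mella (2023), Massarenti and Mella (2024), and Taveira Blomenhofer and Casarotti (2023). These theorems place the exceptions in a proper algebraic subset. Such a subset could contain every point of a finite grid, or a whole submodel defined by one restriction.

The closest work on discrete parameters is Anari et al. (2018), which extends the smoothed analysis of Bhaskara et al. (2014) to discrete perturbations. It gives efficient and robust recovery of order $J^{\lfloor(k-1)/2\rfloor}$ components. The algorithms of Ma et al. (2016) and of the preprint *Tensor Decomposition Beyond the Spectral Threshold* (2026) recover more planted random vectors in symmetric models. Recovering vectors known to come from a given distribution is, however, a different matter from excluding all other decompositions.

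We show that order $J^{k-1}$ components are identified with exponentially high probability under every distribution with independent entries whose atoms are bounded away from one. Two possible values for each entry are enough, and the competing representations are unrestricted. We also determine the exact codimension of the exceptional set, which strengthens generic identifiability in this range of $M$. Both conclusions follow from a locality property: outside a much smaller exceptional set, a competing representation must retain all but $J/2$ of the true components. To our knowledge these results are new, already for $k=3$.

Section 2 sets up the model and records two obstructions. Section 3 states the identification results, and Section 4 states the geometric result behind them. All proofs are in the Appendix.

## 2 Non-identifiability when two components share $k-2$ marginals

A *product tensor* is a tensor product of vectors, and may be zero. For $a_{ij}\in\mathbb C^J$ put

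$$x_i=a_{i1}\otimes\cdots\otimes a_{ik},\qquad i=1,\dots,M.$$

We write $x_i^{-j}$ for the product with its $j$th factor omitted.

**Assumption 1 (bounded atoms)** *The $kMJ$ entries of the array $a=(a_{ij})$ are independent complex random variables. None takes any one value with probability greater than $p$, and the vectors $a_{ij}$ are almost surely nonzero.*

**Assumption 2 (cell probabilities)** *The entries of $a$ are positive. The range of each $X_j$ is partitioned into $J$ cells, and the vector of cell probabilities of $F_{ij}$ is proportional to $a_{ij}$.*

The entries need not be identically distributed. The mixing proportions and the distributions within cells are arbitrary, and may depend on $a$.

The following known facts show what can be hoped for. Part (b) is the bivariate non-identifiability of Hall and Zhou (2003).

**Proposition 1** *Suppose that each $X_j$ takes $J\ge2$ values, all with positive probability in every component. Then (1) is not identified if (a) $M>J^{k-1}$, or (b) two components have the same marginal distributions for $k-2$ of the variables.*

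Condition (b) has codimension $(k-2)(J-1)$. If the entries of $a$ are uniform on a common set of $1/p$ positive numbers, it has probability at least $p^{(k-2)J}$.

## 3 Sufficient conditions for nonparametric identification when $M\le cJ^{k-1}$

Fix $k\ge3$ and $p_0\in(0,1)$. The results of this section hold with constants $c,\gamma>0$ that depend only on $k$ and $p_0$. They concern identities

$$\sum_{i=1}^Mw_ix_i=\sum_{l=1}^My_l,\qquad w_i\in\mathbb C\setminus\{0\}, \tag{2}$$

in which the $y_l$ are complex product tensors. Since $y_l$ may vanish, shorter decompositions are included.

**Proposition 2** *Let $2\le M\le cJ^{k-1}$, and let Assumption 1 hold with $0<p\le p_0$. With probability at least $1-p^{\gamma J^2}$, the array $a$ has the following property.*

> (L) *In every identity (2), the $y_l$ can be relabeled so that $y_i=w_ix_i$ for all but at most $J/2$ indices.*

*The complex arrays without property (L) lie in an algebraic set of codimension at least $\gamma J^2$.*

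Small sets of components are within reach of the classical criteria. This leads to our main result.

**Proposition 3** *Under the conditions of Proposition 2, with probability at least*

$$1-k^2M^2p^{(k-2)(J-1)},$$

*every identity (2) has $y_i=w_ix_i$ for all $i$, after relabeling. On this event, every mixture (1) that satisfies Assumption 2 is identified.*

**Corollary 1** *Suppose that each $X_j$ takes $J$ values and $2\le M\le cJ^{k-1}$. Among the strictly positive parameters of (1), those that are not identified form a semialgebraic set of codimension exactly $(k-2)(J-1)$.*

**Remark 1**

1. For $J$-valued variables, Proposition 1 shows that the order $J^{k-1}$ cannot be raised. It also shows that the failure probability in Proposition 3 is sharp up to the factor $k^2M^2p^{-(k-2)}$ when $1/p$ is an integer.

2. For $J$-valued variables and an array with property (L), the mixture is identified if and only if every submixture of at most $J/2$ components is identified. A rank condition such as that of Kasahara and Shimotsu is then needed only for these submixtures. With $k=3$, the total number of components can be $cJ^2$ in place of $J$.

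3. With $p=1/2$, Proposition 3 covers all but an exponentially small fraction of the arrays with entries in $\{1,2\}$. It also covers any fixed positive array after $0$ or $\tau>0$ is added to each entry by a fair coin. With entries $\pm1$, it shows that a sum of $M\le cJ^{k-1}$ products of independent random sign vectors has, with high probability, complex rank $M$ and a unique shortest decomposition.

4. On the event of Proposition 3, $M$ itself is identified as the least number of components that can represent $F$.

5. The constant $c$ is small and we do not compute it, so the results concern large $J$. For continuous entries, the generic theorems give almost sure identification with a better constant. We provide no estimator and no efficient test of a given array. Assumption 1 also excludes conditionally iid marginals.

## 4 Large families of observationally equivalent decompositions

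The solutions of (2) form an algebraic set. A degree bound shows that a random array avoids every irreducible component on which $a$ loses a fixed fraction of its degrees of freedom. The difficulty is to describe the remaining components.

**Proposition 4** *Fix $k\ge3$, and let $\varepsilon>0$ be sufficiently small in terms of $k$. Let $n\ge1/\varepsilon$ and $1\le m\le\varepsilon n^{k-1}$. Let $Z$ be an irreducible variety of arrays $(a_{ij},b_{lj})\in(\mathbb C^n)^{2km}$ on which*

$$\sum_{i=1}^mx_i=\sum_{l=1}^my_l,\qquad x_i=\bigotimes_ja_{ij},\quad y_l=\bigotimes_jb_{lj}. \tag{3}$$

*Suppose that the projection of $Z$ to the $a$-coordinates has dimension at least $(k-\varepsilon)mn$. Then at every point of $Z$ there are subspaces $A_j\subset\mathbb C^n$ of dimension $\lfloor m/n^{k-2}\rfloor$, and at least $m/2$ disjoint pairs $(x_i,y_l)$, such that the two members of each pair have the same image in $\bigotimes_j(\mathbb C^n/A_j)$.*

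To see why subspaces appear, let $k=3$ and add a multiple of a fixed vector $e$ to each $a_{i1}$. The sum changes by $e\otimes(\text{a matrix})$, and $n$ further terms with first factor $e$ can absorb this change.

The proof starts from Terracini's classical device of differentiating (3). Lemma 2 uses the specialization to coordinate lines found in Catalisano et al. (2002). Lemma 4 combines the rescaling of Barthe (1998) and Forster (2002) with a trace bound on rank, in the manner of Barak et al. (2011). The maximizations in Lemma 3 and in Step 3 are the standard arguments behind Harder–Narasimhan filtrations and Hrushovski's self-sufficient closures.

## 5 Appendix

### 5.1 Proof of Proposition 1

For (a), condition on $X_1,\dots,X_{k-1}$ to obtain a representation with at most $J^{k-1}$ components. For (b), factor the shared marginals out of the two components and use

$$\pi_1u\otimes v+\pi_2u'\otimes v'=(\pi_1u+\tau u')\otimes v+u'\otimes(\pi_2v'-\tau v).$$

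Every small $\tau>0$ gives a representation with proportions $\pi_1+\tau$ and $\pi_2-\tau$. □

### 5.2 Auxiliary lemmas

Let $\mathbb K$ be the function field of an irreducible complex variety, and put $V=\mathbb K^n$. The derivations $\partial$ of $\mathbb K$ over $\mathbb C$ form a $\mathbb K$-vector space. For a list $f\in\mathbb K^D$, the space $\{\partial f\}$ has dimension equal to the transcendence degree of $f$ over $\mathbb C$. We call its codimension in $\mathbb K^D$ the *deficiency* of $f$.

Deficiency relative to a subspace of derivations is defined in the same way. Passing to a sublist does not raise it. Requiring the derivations to annihilate $t$ given elements raises it by at most $t$.

For product tensors $u_1,\dots,u_r$ with specified factors, let

$$T(u)=\sum_{i,j}V\otimes_ju_i^{-j},$$

where $\otimes_j$ inserts $V$ in position $j$. Suppose that the factors have deficiency $e$, and let $\lambda_i\ne0$. By the product rule,

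$$\Big\{\sum_i\lambda_i\,\partial u_i\Big\}\ \text{ is a subspace of codimension at most $e$ in }T(u). \tag{4}$$

We also use the following *transfer principle*, a consequence of Chevalley's theorem. Suppose that a statement built from polynomial equations, connectives and quantifiers holds on a nonempty Euclidean open set of complex parameters. Then it holds over $\overline{\mathbb K}$ for all parameters that are algebraically independent over $\mathbb C$.

In Sections 5.2 and 5.3, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in everything except $k$. The lemmas may therefore be applied with any $o(1)$ quantity in place of $\varepsilon$.

**Lemma 1** *Suppose that the factors of $u_1,\dots,u_r$ have deficiency at most $\varepsilon rn$, and put $n'=n-\lfloor\sqrt\varepsilon n\rfloor$. There is a set $G$ of at least $(1-\sqrt\varepsilon)r$ indices with the following property. For a general complex $n'\times n$ matrix $\psi$, the images under $\psi$ of the factors of the $u_i$, $i\in G$, have algebraically independent entries.*

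*Proof.* Order the factors. To each factor attach the space of its derivatives under the derivations that annihilate all earlier factors. The codimensions of these spaces in $V$ add up to the deficiency.

Let $G$ consist of the indices whose factors all have codimension at most $\sqrt\varepsilon n$. At most $\sqrt\varepsilon r$ indices are left out. A general $\psi$ maps each space belonging to $G$ onto $\mathbb K^{n'}$. By triangularity, the projected factors have deficiency zero. □

**Lemma 2** *Let $2\le d\le k$, $n\ge1/\varepsilon$ and $1\le r\le\varepsilon n^{d-1}$. Suppose that the factors of $u_1,\dots,u_r\in V^{\otimes d}$ have deficiency at most $\varepsilon rn$. If $\varepsilon$ is small, then for each $j$:*

(a) *the $u_i^{-j}$, $i\in G$, are linearly independent;*

(b) *every subspace $W\subset V^{\otimes(d-1)}$ satisfies*
$$\dim\big(T(u)+V\otimes_jW\big)\ge(1-o(1))\,n\,\big(\dim W+(d-1)r\big);$$

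(c) *the entries of $\sum_iu_i$ have transcendence degree at least $rn/2$.*

*Proof.* Part (a) holds after applying $\psi$, since $r\le(n')^{d-1}$ generic product tensors of order $d-1$ are independent. Part (c) follows from (4) and from (b) with $W=0$. We prove (b) for $j=1$.

We first construct one good configuration in dimension $n'$. Put $\Delta=\lceil r/(n')^{d-2}\rceil=o(n)$. Among the $z\in(\mathbb Z/n')^d$ with $\sum_jz_j=0$, keep those for which $\sum_jjz_j$ is one of its $\Delta$ most frequent values. Choose a set $\Gamma$ of $|G|$ such points. An axis-parallel line contains at most one point of $\Gamma$, and an axis-parallel plane contains at most $d\Delta$.

Take the coordinate tensors indexed by $\Gamma$. Their space $T$ contains the coordinate subspace $H$ supported on the lines through $\Gamma$ in directions $2,\dots,d$. Any axis-parallel line meets at most $d^2\Delta$ of these lines in directions other than its own. Hence

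$$\dim H\ge(d-1)|G|(n'-d^2\Delta).$$

Let $W'$ be any subspace of tensors of order $d-1$. An element of $\mathbb C^{n'}\otimes W'$ is determined by its entries on $\dim W'$ suitably chosen lines in direction 1. Each such line meets the support of $H$ in at most $d^2\Delta$ points. Thus $\dim(H\cap(\mathbb C^{n'}\otimes W'))\le d^2\Delta\dim W'$, and

$$\dim(T+\mathbb C^{n'}\otimes W')\ge(n'-d^2\Delta)\big(\dim W'+(d-1)|G|\big). \tag{5}$$

Grassmannians are complete, so the configurations for which some $W'$ violates (5) form a Zariski closed set. We have just shown that it is proper. By Lemma 1 and transfer, (5) holds over $\mathbb K$ for the projected $u_i$, $i\in G$, and for $W'=\psi^{\otimes(d-1)}W$.

It remains to bound $\dim W'$. Choose $\dim W$ coordinates that are independent on $W$. A random coordinate projection $\psi$ retains each of them with probability at least $1-d\sqrt\varepsilon$. So some $\psi$, and hence a general one, gives $\dim W'\ge(1-d\sqrt\varepsilon)\dim W$. This proves (b). □

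**Lemma 3** *For every subspace $H\subset V\otimes E$ there is $E_0\subset E$ with $\dim E_0\le4\dim H/n$ such that the image $\bar H$ of $H$ in $V\otimes(E/E_0)$ satisfies*

$$\dim\big(\bar H\cap(V\otimes E_1)\big)\le\tfrac n4\dim E_1\quad\text{for all }E_1\subset E/E_0.$$

*Proof.* Choose $E_0$ to maximize $\dim(H\cap(V\otimes E_0))-\frac n4\dim E_0$. Compare it with the zero subspace and with the preimage of $E_1$. □

**Lemma 4** *Fix $h\ge1$, let $n$ be large in terms of $h$, and let $m\le n^{k-1}$. Let $c_1,\dots,c_m\in C=V^{\otimes(k-2)}$ be product tensors whose factors have algebraically independent entries. For every subspace $C_0\subset C$ there is a set $B_0$ of $O_h(\lceil m/n^{k-2}\rceil\dim C_0)$ indices with the following property.*

*Let $Y_1,\dots,Y_h$ be disjoint index sets avoiding $B_0$, and let $(\rho_i)_{i\in Y_t}$ be a basis of $\mathbb K^r$ for each $t$. Then the images of the $\rho_i\otimes c_i$ in $\mathbb K^r\otimes(C/C_0)$ span a space of dimension at least $hr/2$.*

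*Proof.* By transfer, it suffices to prove this on a nonempty open set of complex configurations. Put $\Delta=\lceil m/n^{k-2}\rceil\le n$ and $\mu=(32h)^{-1/2}$. We use the configurations for which the normalized $c_i$ satisfy

$$|\langle c_i,c_{i'}\rangle|<\mu\quad(i\ne i'),\qquad\Big\|\sum_ic_ic_i^*\Big\|<2\Delta.$$

Such configurations exist. Draw $\Delta$ independent uniform orthonormal bases of $\mathbb C^n$. Two vectors from different bases have inner product of modulus at least $\mu$ with probability $(1-\mu^2)^{n-1}$, and there are fewer than $n^4$ pairs. Fix a draw with no such pair, and take the $c_i$ from the $(k-2)$nd tensor powers of these bases.

Let $B_0$ contain those $i$ for which the orthogonal projection of $c_i$ onto $C_0$ has squared norm above $\mu$. Then $|B_0|\le2\Delta\dim C_0/\mu$. For the other indices, the normalized projections $\bar c_i$ onto $C_0^\perp$ satisfy

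$$|\langle\bar c_i,\bar c_{i'}\rangle|^2\le\Big(\frac{2\mu}{1-\mu}\Big)^2\le\frac1{2h}\qquad(i\neq i').$$

Now consider

$$f(s)=\log\det\Big(\sum_ie^{s_i}\rho_i\rho_i^*\Big)-\frac1h\sum_is_i,$$

where $i$ ranges over $\bigcup_tY_t$. For each $t$, the logarithm is at least $\sum_{i\in Y_t}s_i$ plus a constant. Averaging over $t$ shows that $f$ is bounded below, so its gradient is arbitrarily small at suitable points. After rescaling the $\rho_i$ and changing basis, we may therefore assume that $\sum_i\rho_i\rho_i^*=I_r$ and $\|\rho_i\|^2\le3/(2h)$.

The Gram matrix of the $\rho_i\otimes\bar c_i$ then has trace $r$. Its squared Frobenius norm is at most

$$\sum_i\|\rho_i\|^4+\frac1{2h}\sum_{i,i'}|\langle\rho_i,\rho_{i'}\rangle|^2\le\frac{2r}h.$$

Its rank is consequently at least $r^2/(2r/h)=hr/2$. □

**Lemma 5** *Let $\mathcal Y\subset\mathbb C^D$ be defined by polynomials of degree at most $2k+1$. Let $\xi$ assign independent random values, with atoms of mass at most $q$, to some of the coordinates. Call an irreducible component of $\mathcal Y$ $e$-thin if its projection to these coordinates has codimension greater than $e$. Then $\xi$ lies in the projection of an $e$-thin component with probability at most $(2k+2)^Dq^e$.*

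*Proof.* By Bézout's inequality, the degrees of the components sum to at most $(2k+2)^D$, and taking the closure of a linear image does not raise degree (Heintz, 1983). It therefore suffices to show that $\mathbb P(\xi\in Y)\le\deg(Y)\,q^{\operatorname{codim}Y}$ for every irreducible $Y$.

Use induction on the number of coordinates. If the first coordinate is constant on $Y$, it contributes a factor $q$ and the codimension drops by one. Otherwise, condition on it. The components of the resulting slice have the same codimension in the remaining coordinates, and their total degree is at most $\deg Y$. □

### 5.3 Proof of Proposition 4

For a fixed set of pairs, the conclusion is a Zariski closed condition, because Grassmannians are complete. It is thus enough to prove it at the generic point of $Z$. We work over $\mathbb K=\mathbb C(Z)$, where the $a_{ij}$ have deficiency at most $\varepsilon mn$. Take $G$ and $\psi$ from Lemma 1, applied to the $x_i$.

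**Step 1: the two sides have nearly the same span.** Put $u_i=x_i^{-1}$ and $v_l=y_l^{-1}$, and let $W$ be the span of all the $u_i$ and $v_l$. Differentiating (3) and using (4), we get

$$\dim\big(T(x)+T(y)\big)\le\dim T(y)+\varepsilon mn\le n\big(\dim\operatorname{span}(v_l)+(k-1)m\big)+\varepsilon mn.$$

The space on the left contains $T(x)+V\otimes W$. Lemma 2(b) therefore gives $\dim W\le\dim\operatorname{span}(v_l)+o(m)$. Also $\dim W\ge|G|$ by Lemma 2(a). Hence

$$\dim W\le m+o(m),\qquad\dim\operatorname{span}(v_l)\ge m-o(m). \tag{6}$$

Complete $(u_i)_{i\in G}$ to a basis of $W$ with $o(m)$ of the other $u_i$ and $v_l$, and let $L$ be the span of the added vectors. Write

$$v_l\equiv\sum_{i\in G}\beta_{li}u_i\pmod L. \tag{7}$$

**Step 2: the relations (7) can be made short.** Consider the derivations that annihilate all $a_{ij}$ with $j\ne2$, as well as all factors of the generators of $L$. Their values $(\partial a_{i2})_{i\in G}$ form a subspace $K\subset V\otimes\mathbb K^G$ of codimension $o(mn)$.

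Identify spaces with their duals by the standard bilinear forms. Lemma 3, applied to $K^\perp$, gives a subspace $S\subset\mathbb K^G$ of dimension $o(m)$. Put $K_0=K\cap(V\otimes S^\perp)$. The annihilator of $K_0$ in $V\otimes(\mathbb K^G/S)$ is the image of $K^\perp$. By duality, every surjection $\phi:S^\perp\to E$ therefore satisfies

$$\dim(1\otimes\phi)(K_0)\ge\tfrac34n\dim E. \tag{8}$$

Let $c_i=\psi a_{i3}\otimes\cdots\otimes\psi a_{ik}$, an element of $C=(\mathbb K^{n'})^{\otimes(k-2)}$. Apply Lemma 3 to the image of $W$ in $V\otimes C$. This gives $C_0\subset C$ with $\dim C_0\le8m/n$. Let $\bar c_i$ and $\bar W$ be the images modulo $C_0$, and define

$$\phi_l(s)=\sum_{i\in G}s_i\beta_{li}\bar c_i,\qquad E_l=\phi_l(S^\perp).$$

Differentiate (7). The derivatives of the coefficients contribute elements of $W$, and $\partial v_l$ lies in $T(v_l)$, which has dimension at most $kn$. So $(1\otimes\phi_l)(K_0)$ is a subspace of $V\otimes E_l$ that lies in the sum of $\bar W$ and a space of dimension at most $kn$. By (8) and Lemma 3,

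$$\tfrac34n\dim E_l-kn\le\tfrac14n\dim E_l,$$

and thus $\dim E_l\le2k$. It follows that for every set $\Sigma$ of indices $l$, the map $(\phi_l)_{l\in\Sigma}$ on $\mathbb K^G$ has rank at most $\dim S+2k|\Sigma|$.

Put $h=4k+2$, and take $B_0$ from Lemma 4 for the $c_i$, $i\in G$. Its size is $O((\varepsilon n+1)m/n)=o(m)$. Choose a largest $\Sigma$ for which there are disjoint $Y_1,\dots,Y_h\subset G\setminus B_0$ such that every submatrix $\beta[\Sigma,Y_t]$ is square and nonsingular. The empty set is allowed. Lemma 4, with $\rho_i=(\beta_{li})_{l\in\Sigma}$, gives

$$(2k+1)|\Sigma|\le\dim S+2k|\Sigma|.$$

Hence $|\Sigma|=o(m)$, and $Y=B_0\cup Y_1\cup\dots\cup Y_h$ also has size $o(m)$.

Let $l\notin\Sigma$. For each $t$, subtract from row $l$ of $\beta$ the combination of the rows in $\Sigma$ that clears its entries on $Y_t$. Suppose that all $h$ resulting rows had at least $h$ nonzero entries outside $Y$. We could then choose one such position from each row, all distinct, and enlarge $\Sigma$ and the $Y_t$. So one of these rows has fewer than $h$ nonzero entries outside $Y$.

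Add to $L$ the $v_l$ with $l\in\Sigma$ and the $u_i$ with $i\in Y$. The space $L$ is still spanned by $o(m)$ of the $u_i$ and $v_l$. Modulo $L$, every $v_l$ is now a combination of at most $h$ of the $u_i$.

**Step 3: a bound on disjoint short relations.** We first describe how to *freeze* any $o(m)$ of the terms of (3). Restrict to the derivations that annihilate their factors. Let $\operatorname{def}(I)$ be the resulting deficiency of the factors of $(x_i)_{i\in I}$. It is at most $\varepsilon'mn$ for some positive $\varepsilon'=o(1)$.

Choose $B$ to maximize $\operatorname{def}(B)-\sqrt{\varepsilon'}\,n|B|$. Then $|B|\le\sqrt{\varepsilon'}\,m$. Restrict the derivations further so that they annihilate the factors of $x_i$ for $i\in B$, and count these terms as frozen too. Every $I$ disjoint from $B$ now has deficiency

$$\operatorname{def}(B\cup I)-\operatorname{def}(B)\le\sqrt{\varepsilon'}\,n|I|=o(n|I|).$$

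Next fix $d\ge2$ factor positions, and let $\tilde u_i$ and $\tilde v_l$ be the products of the factors of $x_i$ and $y_l$ in these positions. Let $\tilde L$ be spanned by such products of frozen terms, with $\dim\tilde L=o(n^d)$. Suppose that

$$\tilde v_l\equiv\sum_{i\in I_l}\lambda_i\tilde u_i\pmod{\tilde L}\qquad(l\in\mathcal L),$$

where $\lambda_i\ne0$ and the $I_l$ are disjoint, avoid $B$, and have between $1$ and $h$ elements. Put $I=\bigcup_lI_l$. For one of the $d$ positions $j$, let $\tilde W$ be spanned by the $\tilde u_i^{-j}$, $i\in I$, and the $\tilde v_l^{-j}$, $l\in\mathcal L$. We claim that

$$|I|\le2\dim\tilde L/n \tag{9}$$

in each of two cases:

(i) all $|I_l|\ge2$;

(ii) all $|I_l|=1$ and $\dim\tilde W=2|I|$.

Both cases pass to subfamilies. A minimal counterexample thus has $|I|\le2\dim\tilde L/n+h=o(n^{d-1})$, so Lemma 2 applies to it. Sum the relations and differentiate. Since $\partial\tilde L\subset\tilde L$, we obtain

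$$\sum_{i\in I}\lambda_i\,\partial\tilde u_i\in T(\tilde v_{\mathcal L})+\tilde L+\operatorname{span}(\tilde u_i:i\in I).$$

By (4), $\dim(T(\tilde u_I)+T(\tilde v_{\mathcal L}))\le dn|\mathcal L|+\dim\tilde L+o(n|I|)$. Lemma 2(b) then gives

$$\dim\tilde W+(d-1)|I|\le d|\mathcal L|+\dim\tilde L/n+o(|I|).$$

In case (i), $|\mathcal L|\le|I|/2$, and $\dim\tilde W\ge(1-o(1))|I|$ by Lemma 2(a). In case (ii), $|\mathcal L|=|I|$. In both cases $(1-o(1))|I|\le\dim\tilde L/n$, which proves (9).

**Step 4: matching the terms.** Freeze the generators of $L$, and add the $u_i$ with $i\in B$ to $L$. For each $l$ take a shortest expression of $v_l$ in terms of the $u_i$ modulo $L$, with support $I_l$. Choose a maximal disjoint family among the supports of size at least two. By case (i) of (9), its union has $o(m)$ elements. Adding the corresponding $u_i$ to $L$ shortens every expression of length at least two.

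After at most $h$ repetitions, each $v_l$ is a multiple of a single $u_i$ modulo $L$, and still $\dim L=o(m)$. By (6), we can select $m-o(m)$ of the $v_l$ that are independent modulo $L$. Their partners $u_i$ are then distinct and independent. We have obtained $m-o(m)$ disjoint pairs.

**Step 5: descent to single factors.** Fix $j\ge2$. Starting from the positions $2,\dots,k$, delete one position at a time until only $j$ remains. Suppose that $d$ positions remain and that the following holds: each retained pair $(\tilde u_i,\tilde v_l)$ is linearly dependent modulo a space $L_d$, which is spanned by such products and satisfies

$$n^{k-1-d}\dim L_d=o(m). \tag{10}$$

This is true at the start, with $L_{k-1}=L$.

If $\tilde u_i\in L_d$, then $u_i$ lies in a fixed space of dimension $n^{k-1-d}\dim L_d$. Since the paired $u_i$ are independent, this happens for only $o(m)$ pairs. The same holds for the $\tilde v_l$. Discard all these pairs. Then freeze the generators of $L_d$ and discard the pairs with $i\in B$. Each remaining pair satisfies $\tilde v_l\equiv\lambda_i\tilde u_i\pmod{L_d}$ with $\lambda_i\ne0$.

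If $d\ge2$, delete the next position. Take a maximal family of pairs whose shortened products are jointly independent, and let $L_{d-1}$ be their span. Case (ii) of (9) gives $\dim L_{d-1}\le4\dim L_d/n$, so (10) persists. By maximality, every retained pair is dependent modulo $L_{d-1}$.

Doing this for each $j\ge2$ gives subspaces $A_j\subset V$ with $n^{k-2}\dim A_j=o(m)$. For $m-o(m)$ pairs, $a_{ij}$ and $b_{lj}$ are dependent modulo $A_j$ for every $j\ge2$.

Now repeat Steps 1–5 with positions 1 and 2 interchanged. This gives a second matching with the same property in positions 1 and 3. Keep its subspace $A_1$, and replace $A_3$ by the sum of the two subspaces found for position 3. Discard the $o(m)$ indices $l$ with $b_{l3}\in A_3$. Freeze the generators of $A_3$, and discard each $l$ that is missing from either matching or has a partner in $B$.

Suppose that a remaining $l$ had distinct partners $i$ and $i'$. Then $a_{i3}$ and $a_{i'3}$ would be dependent modulo $A_3$, say $a_{i3}\equiv\lambda a_{i'3}$. Differentiating gives

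$$\partial a_{i3}-\lambda\,\partial a_{i'3}\in A_3+\mathbb Ka_{i'3}.$$

So $\{i,i'\}$ would have deficiency at least $n-o(n)$, contrary to Step 3. The two matchings therefore agree on $m-o(m)$ pairs.

**Step 6: the scalars.** Discard the pairs with some $a_{ij}\in A_j$. There are $o(m)$ of them, by the independence argument of Step 5. For every other pair, $y_l\equiv\lambda_ix_i$ for some $\lambda_i\in\mathbb K$, modulo the kernel $\mathcal N$ of $V^{\otimes k}\to\bigotimes_j(V/A_j)$. This kernel has dimension $o(mn)$.

Let $I$ be the set of paired indices with $\lambda_i\ne1$. By (3), $\sum_{i\in I}(1-\lambda_i)x_i$ is the sum of $o(m)$ product tensors and an element of $\mathcal N$. Its entries are thus polynomials in $o(mn)$ elements of $\mathbb K$, counting the entries of bases of the $A_j$.

If $|I|\ge m/4$, the factors of the tensors $(1-\lambda_i)x_i$ have deficiency at most $\varepsilon mn+m=o(n|I|)$, and Lemma 2(c) gives a contradiction. Hence at least $m/2$ pairs have $\lambda_i=1$. Enlarging the $A_j$ to the stated dimension completes the proof. □

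### 5.4 Proof of Proposition 2

**Constants.** Fix $\varepsilon<1/(2k+6)$ small enough for Proposition 4 and Lemma 2. For $\delta>0$ and an integer $N$, put

$$m_0=\lceil4k\delta N/\varepsilon\rceil,\qquad m_1=\lceil2(k+1)m_0/\varepsilon\rceil,\qquad r_*=\lfloor\varepsilon(N/2)^{k-2}\rfloor.$$

Fix $\delta\le\varepsilon^2$ so small that $m_1\le r_*$ and $(k+1)m_0+km_1\le N/2$ for all large $N$.

Let $N=\lfloor J/g\rfloor$, where the integer $g=g(k,p_0)$ is specified below. The constant $c$ is chosen last. We take it so small that $2\le M\le cJ^{k-1}$ forces $J$ and $N$ to be as large as needed, in particular $N\ge8/\varepsilon$, and also forces

$$M\le\delta(N/2)^{k-1}. \tag{11}$$

**Reducing the atoms.** The atoms of all the entries generate a countable field. Choose $g$ complex numbers that are linearly independent over this field. Let $\Lambda:\mathbb C^J\to\mathbb C^N$ form the linear combination with these coefficients on each of $N$ disjoint blocks of $g$ coordinates.

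The entries of the vectors $\alpha_{ij}=\Lambda a_{ij}$ are independent, with atoms of mass at most $q=p^g$. Indeed, a given value arises from at most one block of atoms, and the blocks containing a non-atom produce it with probability zero.

**Reductions.** A *reduction* consists of surjections $Q_1,\dots,Q_k:\mathbb C^N\to\mathbb C^n$ with a common $n\ge(1-\delta)N$. Note that $n\ge N/2$. We write $\bar x_i=\bigotimes_jQ_j\alpha_{ij}$.

After a change of basis, $n$ columns of each $Q_j$ form an identity matrix. Reductions are thus covered by at most $2^{kN}$ charts, each with at most $k\delta Nn\le\varepsilon m_0n/4$ free entries.

We will use the following observation twice. Suppose that, on an irreducible variety, the vectors $\alpha_{ij}$ belonging to $m\ge m_0$ indices have deficiency at most $\varepsilon mN/4$. Apply the $Q_j$, and multiply one factor for each index by a nonzero scalar. By restricting to derivations that annihilate the chart entries and the scalars, we see that the new factors have deficiency at most

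$$\varepsilon mN/4+\varepsilon mn/4+m\le\varepsilon mn. \tag{12}$$

**Two events.** We show that, with high probability, the following statements hold for every reduction.

(A) Whenever $|I|=m\ge m_0$, all $w_i\ne0$, and $\sum_{i\in I}w_i\bar x_i$ is written as a sum of $m$ product tensors, the conclusion of Proposition 4 holds for this identity.

(B) Whenever $\theta\in\mathbb C^M$ has $t\ge m_0$ nonzero entries, $\sum_i\theta_i\bar x_i^{-j}$ is not a sum of at most $\varepsilon\min(t,r_*)$ product tensors, for any $j$.

For (A), fix $I$ and a chart. Regard the $\alpha_{ij}$ and $w_i$ for $i\in I$, the chart entries, and the competing factors as variables. There are at most $4kmN$ of them, and the identity has degree at most $2k+1$. By Lemma 5, except with probability

$$(2k+2)^{4kmN}q^{\varepsilon mN/4}, \tag{13}$$

no solution with the realized $\alpha$ lies on an $(\varepsilon mN/4)$-thin component.

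Any solution with all $w_i\ne0$ then lies on a component to which (12) applies. Map this component to the factors of the two sides of the identity. The closure of its image satisfies the hypotheses of Proposition 4, since $m\le\varepsilon n^{k-1}$ by (11). This gives (A) for the chosen $I$ and chart.

For (B), fix $j$, a chart, and the support $U$ of $\theta$. Put $r=\min(t,r_*)$, and note that $t\le\varepsilon rN$ by (11). Let $I$ consist of the first $r$ elements of $U$, and condition on the vectors with indices outside $I$. A violation of (B) solves an identity of degree at most $2k+1$ in at most $4krN$ variables.

Suppose that it lay on a component that is not $(\varepsilon rN/4)$-thin. By (12) and Lemma 2(c) with $d=k-1$, the tensor $\sum_{i\in I}\theta_i\bar x_i^{-j}$ would have transcendence degree at least $rn/2$ there. But the identity expresses this tensor through $\theta$, the chart entries, and the factors of at most $\varepsilon r$ product tensors. These are at most $(k+3)\varepsilon rn<rn/2$ variables. So every violation lies on a thin component, and its probability is bounded by (13) with $m=r$.

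For each $m$, the number of choices of $I$ in (A), or of $U$ with $r=m$ in (B), is at most $2^{kmN}$. Here we use $M^m\le2^{kmN}$ and, when $r=r_*$, the bound $2^M\le2^{rN}$. A union bound shows that (A) or (B) fails with probability at most

$$\sum_{m\ge m_0}\big(C_kq^{\varepsilon/4}\big)^{mN},$$

where $C_k$ depends only on $k$. Choose $g$ so that $C_kp_0^{g\varepsilon/8}\le1/2$. The sum is then at most

$$q^{\varepsilon m_0N/8}\le q^{\delta N^2}\le p^{\gamma J^2},\qquad\gamma=\delta/(4g).$$

**(A) and (B) imply (L).** Take an identity (2) and apply $\Lambda$ to every factor. As long as at least $m_0$ terms remain on each side, use (A), pass to the resulting quotient, and cancel the equal pairs. The number of terms is at least halved in each round. By (11), the total dimension removed from each factor is at most

$$2M/(N/2)^{k-2}\le\delta N,$$

so every round takes place in a reduction. After relabeling, we end with a reduction in which $\bar y_i=w_i\bar x_i$ for all but fewer than $m_0$ indices.

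By (B), for each $j$, fewer than $m_0$ indices have $\bar x_i^{-j}=0$. Hence the set $R$ of indices with $\bar y_i=w_i\bar x_i\ne0$ omits at most $(k+1)m_0$ indices.

Write $y_i=\bigotimes_jb_{ij}$ and fix $j$. For $i\in R$ we have $\bar y_i^{-j}=\mu_i\bar x_i^{-j}$ with $\mu_i\ne0$. Apply $\Lambda$ and the reduction to all factors of (2) except the $j$th. This shows that

$$\sum_{i\in R}(w_ia_{ij}-\mu_ib_{ij})\otimes_j\bar x_i^{-j}$$

is a sum of at most $2(k+1)m_0\le\varepsilon m_1$ product tensors. Contract the $j$th factor with a linear form that vanishes on none of the nonzero differences $w_ia_{ij}-\mu_ib_{ij}$. By (B), fewer than $m_1$ of these differences are nonzero.

Thus, for all but $km_1$ indices of $R$, every $b_{ij}$ is proportional to $a_{ij}$. For these indices, $\bar y_i=w_i\bar x_i\ne0$ forces $y_i=w_ix_i$. At most $(k+1)m_0+km_1\le J/2$ indices remain, which proves (L).

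**Codimension.** Run the same argument with $N=J$ and with $\Lambda$ the identity. The arrays that violate (A) lie in finitely many sets of codimension greater than $\varepsilon m_0J/4\ge\gamma J^2$. Those that violate (B) lie in finitely many constructible sets whose fibers over the conditioned vectors obey the same bound. Hence these sets obey it too. □

### 5.5 Proof of Proposition 3 and Corollary 1

We use Theorem 2 of Lovitz and Petrov (2023), which says the following. Consider at least two nonzero product tensors of order $k\ge3$. For a subset $S$ of them, let $d_j(S)$ be the dimension of the span of their $j$th factors. Suppose that

$$2|S|\le1+\sum_j\big(d_j(S)-1\big) \tag{14}$$

whenever $|S|\ge2$. Then their sum has no other decomposition with the same number of nonzero terms or fewer.

Suppose that (L) holds, and that (14) holds whenever $2\le|S|\le J/2$. In any identity (2), cancel the common terms given by (L). The remaining terms agree as well: by the theorem just stated if at least two are left, and trivially otherwise.

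Now let $|S|=t$. If (14) fails, then $\sum_j(t-d_j(S))\ge(k-2)(t-1)$. Order the indices in $S$. At least $(k-2)(t-1)$ of the $k(t-1)$ vectors with a non-initial index then lie in the span of their predecessors in the same position. Given the preceding vectors, each such event has probability at most $p^{J-t+1}$. So (14) fails for some set of size $t$ with probability at most

$$\binom Mt\binom{k(t-1)}{2(t-1)}p^{(k-2)(t-1)(J-t+1)}.$$

Put $D=(k-2)(J-1)$. For $t=2$, this bound is at most $k^2M^2p^D/4$. For $3\le t\le J/2$ we have

$$(t-1)(J-t+1)=J-1+(t-2)(J-t),$$

so the bound is at most $2^kM^2p^D(2^kMp_0^{J/2})^{t-2}$. For large $J$ these terms sum to at most $M^2p^D$, and also $\gamma J^2\ge D$. The total failure probability is therefore at most

$$(k^2/4+2)M^2p^D\le k^2M^2p^D.$$

On the good event, the $x_i^{-j}$ are linearly independent for each $j$. Otherwise, take a nontrivial relation $\sum_i\theta_ix_i^{-j}=0$ and a vector $e\ne0$. Replacing $a_{ij}$ by $a_{ij}+\tau\theta_ie$ would give infinitely many decompositions of $\sum_ix_i$.

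Let Assumption 2 hold. Any representation of $F$ with at most $M$ components gives an identity (2) for the table of cell probabilities. It must therefore have $M$ components, with the true proportions and the true cell probabilities. For a Borel set $E$, tabulate the probability that $X_j\in E$ and that the other variables fall in given cells. This table is a combination of the normalized $x_i^{-j}$ with coefficients $\pi_iF_{ij}(E)$. By linear independence it determines every $F_{ij}(E)$. This proves Proposition 3.

For Corollary 1, the non-identified set is semialgebraic by the Tarski–Seidenberg theorem. Its codimension is at most $D$ by Proposition 1(b).

Conversely, the array of a non-identified parameter violates either (L), or (14) for some set of size $2\le t\le J/2$. The first condition has complex codimension at least $\gamma J^2\ge D$. Among arrays of nonzero vectors, the second has codimension at least $(k-2)(t-1)(J-t+1)\ge D$, by the sequential count above. The real points of these sets have at least the same real codimension. Both conditions are unchanged when the $a_{ij}$ are rescaled, and neither involves the proportions, so the bound carries over to the parameter space of (1). □
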